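# On the KL Convergence Theorem for SVGD: A Short Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Fujisawa & Futami (2025) that infinite-particle Stein variational gradient descent (SVGD) is a $(c_0,0)$-approximate gradient flow and contracts the Kullback–Leibler (KL) divergence by the factor $\prod_t(1-c_0\gamma_t)$. Its eigenvalue assumption has two readings. With one lower bound for all eigenvalues, we give a short, self-contained proof that needs no decay of the step sizes. We also show that this hypothesis can never be met. With a separate lower bound for each eigenvalue, the hypothesis holds automatically, but the theorem is false, already for two Gaussians and the RBF kernel. Under this second reading we prove the conclusion for summable step sizes and show that summability cannot be relaxed.

## 1 Introduction

Bayesian computation often requires samples from a density $\pi$ whose normalizing constant is unknown. SVGD (Liu & Wang, 2016) produces them deterministically, by moving particles along a kernel-smoothed Wasserstein gradient of the KL divergence.

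The infinite-particle theory rests on a descent inequality developed by Liu (2017), Korba et al. (2020) and Salim et al. (2022), and recently extended by Z. Liu et al. (2026). It yields rates in kernel Stein discrepancy. A linear rate in KL divergence would follow from a Stein log-Sobolev inequality. That inequality fails for the usual smooth kernels (Korba et al., 2020; Duncan et al., 2023), although it holds for certain nonsmooth, weighted ones (Carrillo et al., 2024). Chizat et al. (2026) obtained local polynomial rates for Riesz kernels on the torus.

Fujisawa & Futami (2025, Theorem 1), hereafter FF, state a global KL rate for smooth bounded kernels on $\mathbb R^d$. They assume that the eigenvalues of the kernel operator have positive bounds independent of time. Their proof, the only one we know, imports the descent inequality and then bounds the growth of the Fisher information. It goes on to approximate the Wasserstein gradient in the kernel space, split the spectrum, and argue by contradiction that the splitting index stays bounded.

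In this paper we simplify the proof where the statement is true and refute the statement where it is not.

- **One bound for all eigenvalues.** The whole conclusion follows from the descent inequality, which we prove directly, and Parseval's identity (Theorem 1). The other steps listed above are unnecessary. However, the theorem is vacuous under this reading (Proposition 1).
- **One bound for each eigenvalue.** This is the reading used in FF's proof. *We do not prove the theorem under this reading, because it is false* (Theorem 3). We prove it for summable step sizes (Theorem 2). For every target and kernel under consideration, this restriction is necessary (Theorem 4).

## 2 Preliminaries

We write $Jg$ for the Jacobian of $g$, $\phi\#\mu$ for a pushforward, and $W_2$ for the Wasserstein distance on the set $\mathcal P_2$ of laws on $\mathbb R^d$ with finite second moment. A law and its density share a symbol. Assumptions are numbered as in FF.

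### 2.1 Target distribution and KL divergence

Let $\pi\propto e^{-V}$ belong to $\mathcal P_2$. Call $\mu\in\mathcal P_2$ *regular* if it has a weakly differentiable density and $\nabla\log\frac\mu\pi\in L^2(\mu)$. Throughout, the initial law $\mu_0$ is regular, as FF's Definition 1 requires.

**Assumption 1.** *$V$ is $C^2$ and $\|\nabla^2V\|_{\rm op}\le L$.*

**Assumption 2** (log-Sobolev inequality, LSI). *There is $C_{\rm LS}>0$ with $C_{\rm LS}\,\mathrm{KL}(\mu|\pi)\le\|\nabla\log\frac\mu\pi\|_{L^2(\mu)}^2$ for all regular $\mu$.*

By Otto & Villani (2000, Theorem 1), these assumptions imply
$$W_2(\mu,\pi)\le2\sqrt{\mathrm{KL}(\mu|\pi)/C_{\rm LS}}\qquad(\mu\in\mathcal P_2).\tag{1}$$

### 2.2 Stein variational gradient descent

Let $k$ be a kernel satisfying Assumptions 3–5 below. Let $\mathcal H_0$ be its reproducing kernel Hilbert space, and let $\mathcal H=\mathcal H_0^d$. The operator $P_\mu f=\int k(\cdot,y)f(y)\,d\mu(y)$ acts on $L^2(\mu)$, coordinatewise on vector fields. With $\xi(y)=k(\cdot,y)\nabla V(y)-\nabla_yk(\cdot,y)\in\mathcal H$, SVGD is the recursion
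$$\mu_{t+1}=\phi_t\#\mu_t,\qquad\phi_t=I-\gamma_th_t,\qquad h_t=\int\xi\,d\mu_t.\tag{2}$$
We abbreviate
$$F_t=\mathrm{KL}(\mu_t|\pi),\qquad v_t=\nabla\log\frac{\mu_t}\pi,\qquad s_T=\sum_{t<T}\gamma_t.$$
For regular $\mu_t$ and $g\in\mathcal H$, the reproducing property and integration by parts give
$$\langle h_t,g\rangle_{\mathcal H}=\int\big(\langle\nabla V,g\rangle-\operatorname{div}g\big)\,d\mu_t=\langle v_t,g\rangle_{L^2(\mu_t)}.\tag{3}$$
Hence $h_t=P_{\mu_t}v_t$, and
$$\|h_t\|_{\mathcal H}^2=\langle v_t,h_t\rangle_{L^2(\mu_t)}=\langle v_t,P_{\mu_t}v_t\rangle_{L^2(\mu_t)}.\tag{4}$$

## 3 Approximate gradient flow

We need only the case $\delta=0$ of FF's notion of an $(\epsilon,\delta)$-approximate gradient flow (AGF). By (4), it takes the following form.

**Definition 1.** *SVGD is an $(\epsilon,0)$-AGF if every $\mu_t$ is regular and*
$$\|h_t\|_{\mathcal H}^2\ge\epsilon\,\|v_t\|_{L^2(\mu_t)}^2\quad\text{for all }t.\tag{5}$$

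The next lemma is the standard gradient-domination argument, used for SVGD by Korba et al. (2020, Section 11.3) and by FF.

**Lemma 1.** *Let Assumption 2 hold, and let SVGD be an $(\epsilon,0)$-AGF with $\epsilon>0$ and $0<\gamma_t\le\bar\gamma$. Suppose that for some $\theta>0$,*
$$F_{t+1}\le F_t-\theta\gamma_t\|h_t\|_{\mathcal H}^2\quad\text{for all }t.\tag{6}$$
*Then, with $c_0=\min\{\epsilon,\ \theta\epsilon C_{\rm LS},\ 1/\bar\gamma\}$, SVGD is a $(c_0,0)$-AGF and*
$$F_T\le\prod_{t=0}^{T-1}(1-c_0\gamma_t)\,F_0\quad\text{for all }T.\tag{7}$$

*Proof.* The first claim holds because $c_0\le\epsilon$. Applying (6), (5) and the LSI gives $F_{t+1}\le(1-c_0\gamma_t)F_t$. The factors are nonnegative, so we may iterate. $\square$

**Remark 1.** If $F_t$ is nonincreasing, then (7) with any $c_0>0$ implies $F_T\le e^{-c_0s_T}F_0$. This follows from $1-a\le e^{-a}$ while the factors are positive. The first nonpositive factor forces the divergence to vanish from then on.

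## 4 Application to Stein variational gradient descent

### 4.1 The convergence theorem

**Assumption 3.** *The map $x\mapsto k(\cdot,x)\in\mathcal H_0$ is twice differentiable. For a constant $B$ and all $x$,*
$$\|k(\cdot,x)\|_{\mathcal H_0}\le B,\qquad\sum_i\|\partial_ik(\cdot,x)\|_{\mathcal H_0}^2\le B^2,\qquad\sum_{i,j}\|\partial_i\partial_jk(\cdot,x)\|_{\mathcal H_0}\le B^2.$$

**Assumption 4.** *Every nonzero finite signed measure $\rho$ has $\iint k\,d\rho\,d\rho>0$.*

**Assumption 5.** *Every $\mu\in\mathcal P_2$ has $\int k(x,x)\,d\mu<\infty$.*

Assumption 3 implies Assumption 5. By the reproducing property and Cauchy–Schwarz, it also gives, for $g\in\mathcal H$,
$$\|g(x)\|\le B\|g\|_{\mathcal H},\quad\|Jg(x)\|_{\rm HS}\le B\|g\|_{\mathcal H},\quad\|Jg(x)-Jg(y)\|_{\rm HS}\le B^2\|g\|_{\mathcal H}\|x-y\|.\tag{8}$$

On scalar functions, $P_\mu$ is compact, self-adjoint and positive, with trace $\int k(x,x)\,d\mu$ (Steinwart & Christmann, 2008, Theorem 4.27). Assumption 4, applied to $\rho=f\mu$, makes it injective. So $L^2(\mu)$ has an orthonormal eigenbasis, with eigenvalues $B^2\ge\lambda_1(\mu)\ge\lambda_2(\mu)\ge\dots>0$.

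FF's Assumption 6 asks for positive bounds on these eigenvalues that do not depend on $t$. The upper bound is automatic. The lower bound can be read in two ways.

**Assumption 6U** (uniform). $\ \lambda:=\inf_{i,t}\lambda_i(\mu_t)>0$.

**Assumption 6I** (index by index). $\ \inf_t\lambda_i(\mu_t)>0$ *for each $i$.*

Fix $\alpha>1$ and $\theta\in(0,1)$. We require
$$0<\gamma_t\le\bar\gamma:=\min\Big\{\frac{\alpha-1}{\alpha B^2M},\ \frac{2(1-\theta)}{B^2(\alpha+L)}\Big\},\tag{9}$$
where $M=1+\|\nabla V(0)\|+L\,\mathbb E_\pi\|X\|+2L\sqrt{F_0/C_{\rm LS}}$. This condition is implied by those that FF's proof uses. Appendix A.2 treats the different constant printed in their statement.

**Theorem 1.** *Under Assumptions 1–5, 6U and (9), there is $c_0>0$, independent of $t$, such that SVGD is a $(c_0,0)$-AGF and (7) holds. One can take $c_0=\min\{\lambda,\ \theta\lambda C_{\rm LS},\ 1/\bar\gamma\}$.*

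This is FF's theorem under the uniform reading, without their condition $\gamma_t\le\mathcal O(t^{-2/3})$. It must be read together with the following fact, proved in Appendix A.1.

**Proposition 1.** *Let Assumptions 1–5 hold.*

*(a) Assumption 6U fails, whatever the step sizes.*

*(b) Assumption 6I holds whenever (9) does.*

The substantive question is therefore when the conclusion holds with no eigenvalue assumption at all. The next theorem gives a sufficient condition, and Section 5 shows that it is sharp.

**Theorem 2.** *Under Assumptions 1–5 and (9), if $\sum_t\gamma_t<\infty$, there is $c_0>0$, independent of $t$, such that SVGD is a $(c_0,0)$-AGF and (7) holds.*

Here $c_0$ may depend on $\mu_0$ and on the step sizes.

### 4.2 Proof of Theorem 1

Up to constants, the following inequality is the descent lemma of Liu (2017), Korba et al. (2020) and Salim et al. (2022). The induction is that of Salim et al. We include a full proof.

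**Lemma 2.** *Under Assumptions 1–3 and (9), every $\mu_t$ is regular, $\|h_t\|_{\mathcal H}\le BM$, and (6) holds.*

*Proof.* Suppose inductively that $\mu_t$ is regular and $F_t\le F_0$. We have $\|\xi(y)\|_{\mathcal H}\le B(1+\|\nabla V(0)\|+L\|y\|)$, so (1) gives $\|h_t\|_{\mathcal H}\le BM$.

Put $g=\gamma_th_t$ and $a=B\|g\|_{\mathcal H}$. Then $a\le1-1/\alpha$ by (9). By (8), $g$ is a contraction. So $\phi_t=I-g$ is a bi-Lipschitz $C^1$ diffeomorphism, and $\log\det J\phi_t$ is bounded and Lipschitz. The change of variables formula reads
$$\mu_{t+1}\circ\phi_t=\mu_t/\det J\phi_t.\tag{10}$$
By the chain rule, $\mu_{t+1}$ is regular. Formula (10) also gives
$$F_{t+1}-F_t=\int\big[V(x-g(x))-V(x)-\log\det(I-Jg(x))\big]\,d\mu_t(x).$$
Taylor's formula and the bound $|\operatorname{Tr}A^n|\le\|A\|_{\rm HS}^n$ for $n\ge2$ yield
$$V(x-g)-V(x)\le-\langle\nabla V,g\rangle+\frac{La^2}2,\qquad-\log\det(I-Jg)=\sum_{n\ge1}\frac{\operatorname{Tr}[(Jg)^n]}n\le\operatorname{div}g+\frac{\alpha a^2}2.$$
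Integrating, and using (3) and (9), we obtain
$$F_{t+1}-F_t\le-\gamma_t\Big(1-\frac{\gamma_tB^2(\alpha+L)}2\Big)\|h_t\|_{\mathcal H}^2\le-\theta\gamma_t\|h_t\|_{\mathcal H}^2.$$
In particular $F_{t+1}\le F_0$, which closes the induction. $\square$

*Proof of Theorem 1.* Expand each coordinate of $v_t$ in the eigenbasis of $P_{\mu_t}$. By (4) and Parseval's identity, $\|h_t\|_{\mathcal H}^2\ge\lambda\|v_t\|_{L^2(\mu_t)}^2$. Now apply Lemmas 2 and 1. $\square$

### 4.3 Proof of Theorem 2

By Lemmas 1 and 2, it suffices to find $\epsilon>0$ satisfying (5). Below, $C$ denotes constants independent of $t$. By (1) and $F_t\le F_0$, we have $\|\nabla V\|_{L^2(\mu_t)}\le C$.

Suppose first that some $h_t$ vanishes, and let $\tau$ be the first such index. Then $v_\tau=0$, since $P_{\mu_\tau}$ is injective, and the recursion is stationary from $\tau$ on. Only the finitely many $t<\tau$ constrain $\epsilon$, and $h_t\ne0$ for each of them. So $\epsilon$ exists. From now on, suppose that no $h_t$ vanishes.

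*The norms of $v_t$ are bounded above.* Let $u_t=\nabla\log\mu_t$. Differentiating (10) gives
$$(J\phi_t)^\top(u_{t+1}\circ\phi_t)=u_t-\nabla\log\det J\phi_t\qquad\mu_t\text{-a.e.}$$
By (8), (9) and Lemma 2,
$$\|(J\phi_t)^{-1}\|_{\rm op}\le1+\alpha B^2M\gamma_t,\qquad|\partial_j\log\det J\phi_t|=\gamma_t\big|\operatorname{Tr}[(J\phi_t)^{-1}\partial_jJh_t]\big|\le C\gamma_t.$$
Hence $1+\|u_{t+1}\|_{L^2(\mu_{t+1})}\le(1+C\gamma_t)(1+\|u_t\|_{L^2(\mu_t)})$. Since $\sum\gamma_t<\infty$ and $v_t=u_t+\nabla V$, we get $\sup_t\|v_t\|_{L^2(\mu_t)}<\infty$.

*The norms of $h_t$ are bounded below.* We control the change of $h_t$ in one step, much as Korba et al. (2020, Proposition 2) do in continuous time. Assumptions 1 and 3 give
$$\|\xi(y)-\xi(x)\|_{\mathcal H}\le\big(BL+B\|\nabla V(x)\|+B^2\big)\|y-x\|.$$
Set $y=\phi_t(x)$ and integrate against $\mu_t$. By (8), $\|h_{t+1}-h_t\|_{\mathcal H}\le C\gamma_t\|h_t\|_{\mathcal H}$. Choose $t_0$ such that $C\gamma_t\le\frac12$ for $t\ge t_0$. For these $t$,
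$$\|h_t\|_{\mathcal H}\ge\|h_{t_0}\|_{\mathcal H}\prod_{j\ge t_0}(1-C\gamma_j)>0.$$
Thus $\inf_t\|h_t\|_{\mathcal H}>0$, and the two bounds give (5). $\square$

## 5 Counterexamples

### 5.1 Two Gaussians and the RBF kernel

We use the target and initial law of FF's first experiment, where $d=2$ and $m=(1,1)$. The kernel is fixed, as in their theorem. The proof uses the classical idea that fast energy decay forces a trajectory to have finite length (Łojasiewicz, 1963).

**Theorem 3.** *Let $\pi=\mathcal N(m,I)$ with $m\ne0$, let $\mu_0=\mathcal N(0,I)$, and let $k(x,y)=e^{-\|x-y\|^2/\sigma^2}$. Let the step sizes satisfy (9) and $\sum_t\gamma_t=\infty$. Then Assumptions 1–5 and 6I hold, but*
$$\limsup_{T\to\infty}s_T^{\,p}F_T=\infty\quad\text{for every }p>1.\tag{11}$$
*Consequently, for every $c_0>0$, (7) fails and SVGD is not a $(c_0,0)$-AGF.*

*Proof.* Assumptions 1 and 2 hold with $L=1$ and $C_{\rm LS}=2$ (Gross, 1975). The kernel is smooth and translation invariant with a positive Fourier transform, which gives Assumptions 3–5. Proposition 1(b) gives 6I. The last assertion follows from (11) by Remark 1 and Lemmas 1 and 2.

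To prove (11), suppose instead that $F_T\le Cs_T^{-p}$ for some $p>1$ and all $T\ge1$.

*Step 1: the trajectory has finite length.* For $n\ge0$, let $N_n=\{t:2^n\le s_t<2^{n+1}\}$, a finite interval of integers. Then $\sum_{N_n}\gamma_t\le2^n+\bar\gamma$. Summing (6) gives $\theta\sum_{N_n}\gamma_t\|h_t\|_{\mathcal H}^2\le C2^{-np}$. By Cauchy–Schwarz,
$$\sum_{t\in N_n}\gamma_t\|h_t\|_{\mathcal H}\le C'2^{n(1-p)/2}.$$
This is summable in $n$, and only finitely many $t$ have $s_t<1$. Hence $D:=B\sum_t\gamma_t\|h_t\|_{\mathcal H}<\infty$.

*Step 2: distant points hardly move.* Let $\Phi_0=I$ and $\Phi_{t+1}=\phi_t\circ\Phi_t$. By (8), $\|\Phi_t(x)-x\|\le D$, and $\Phi_t$ converges uniformly to
$$\Phi(x)=x-\sum_t\gamma_th_t(\Phi_t(x)).$$
Each $h_t$ vanishes at infinity, being a uniform limit of finite combinations of the functions $k(\cdot,y)$. So each term of the series tends to zero as $\|x\|\to\infty$. The terms are dominated by $B\gamma_t\|h_t\|_{\mathcal H}$. Therefore $\Phi(x)-x\to0$ as $\|x\|\to\infty$.

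*Step 3: the tails do not match.* The laws $\mu_t=\Phi_t\#\mu_0$ converge weakly to $\Phi\#\mu_0$. They also converge to $\pi$, by (1) and $F_t\to0$. Thus $\Phi\#\mu_0=\pi$.

Let $e=m/\|m\|$. If $\langle\Phi(x),e\rangle>R$, then $\|x\|>R-D$. For large $R$, Step 2 then gives $\langle x,e\rangle>R-\|m\|/2$. Taking $\mu_0$-probabilities, a standard normal variable $G$ satisfies
$$\mathbb P(G>R-\|m\|)\le\mathbb P(G>R-\|m\|/2).$$
This is false, which proves (11). $\square$

For example, take $\gamma_t=c(1+t)^{-2/3}$ with $c$ small. Then (7) predicts $F_T=\mathcal O(e^{-c'T^{1/3}})$, whereas $F_T$ is not $\mathcal O(T^{-q})$ for any $q>1/3$. For $\gamma_t=c/(1+t)$, it predicts a polynomial rate, whereas $F_T$ is not even $\mathcal O((\log T)^{-2})$.

### 5.2 General targets and kernels

The next obstruction is that particles travel at bounded speed. Rosenzweig et al. (2026, Proposition 1.11) use finite-speed transport to exclude rates uniform in the initial law for energy-kernel discrepancy flows. Here we defeat a prescribed rate with a single initial law.

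**Theorem 4.** *Let Assumptions 1–5 hold, and put $F^*=(\sqrt d+\|\nabla V(0)\|+L\sqrt{d+3})^2/C_{\rm LS}$. For every positive sequence $r_T\to0$ there is a regular $\mu_0$ with $F_0\le F^*$ such that, under (9), $F_T\ge r_T$ for all large $T$.*

*Proof.* Let $f_R(x)=(\|x\|-R)_+$, a 1-Lipschitz function. By (8), (9) and Lemma 2, each step moves each point by less than $1$. Together with (1), this gives
$$2\sqrt{F_T/C_{\rm LS}}\ge\|f_T\|_{L^2(\mu_T)}-\|f_T\|_{L^2(\pi)}\ge\|f_{2T}\|_{L^2(\mu_0)}-\|f_T\|_{L^2(\pi)}.$$
It therefore suffices to arrange, for large $T$,
$$\|f_{2T}\|_{L^2(\mu_0)}\ge a_T:=2\sqrt{r_T/C_{\rm LS}}+\|f_T\|_{L^2(\pi)}.$$

Since $a_T\to0$, there are integers $1\le T_1<T_2<\cdots$ with $a_T\le2^{-n}$ for $T\ge T_n$. Fix a unit vector $e$. Let $Z$ equal $3T_{n+1}e$ with probability $4^{-n}T_{n+1}^{-2}$ for each $n\ge1$, and $0$ otherwise. Then $\mathbb E\|Z\|^2=3$. Let $\mu_0$ be the law of $Z+G$, where $G\sim\mathcal N(0,I)$ is independent of $Z$.

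The score $\nabla\log\mu_0(x)=-\mathbb E[G\mid Z+G=x]$ has $L^2(\mu_0)$-norm at most $\sqrt d$. Hence $\mu_0$ is regular, and the LSI gives $F_0\le F^*$. For $T_n\le T<T_{n+1}$, Jensen's inequality for the convex function $f_{2T}^2$ gives
$$\|f_{2T}\|_{L^2(\mu_0)}^2\ge\mathbb Ef_{2T}(Z)^2\ge4^{-n}\ge a_T^2.\qquad\square$$

**Remark 2.** Fix $\pi$, $k$ and step sizes satisfying (9) with $F^*$ in place of $F_0$. Then the conclusion of Theorem 2 holds for every regular $\mu_0$ with $F_0\le F^*$ *if and only if* $\sum_t\gamma_t<\infty$. For necessity, take $r_T=1/s_T$ in Theorem 4 and use Remark 1.

## 6 Limitation & Conclusion

With a uniform eigenvalue bound, FF's theorem has the short proof of Section 4.2, but it has no instances. With index-by-index bounds, it is false as stated, and it becomes true when the step sizes are summable.

The corrected statement does not show that $F_T\to0$. With summable steps and positive factors, the product in (7) has a positive limit. We do not decide whether $F_T\to0$, without a rate, under Assumptions 1–5, (9) and $\sum\gamma_t=\infty$. Theorem 4 shows that any rate requires further hypotheses on $\mu_0$. Known results on weak convergence and on kernel Stein discrepancy are unaffected, and we make no claim about finitely many particles.

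## A Discussion of the assumptions

### A.1 Proof of Proposition 1

(a) Since $\mu_0$ has a density, $L^2(\mu_0)$ is infinite-dimensional. Thus $P_{\mu_0}$ has infinitely many positive eigenvalues. Their sum is at most $B^2$, so their infimum is $0$.

(b) Let $\iota:\mathcal H_0\to L^2(\mu)$ be the inclusion. The operator $P_\mu=\iota\iota^*$ has the same nonzero eigenvalues as $\iota^*\iota$. For $\mu$ with a density, the max–min principle therefore gives
$$\lambda_i(\mu)=\max_{E\subset\mathcal H_0,\ \dim E=i}\ \ \min_{f\in E,\ \|f\|_{\mathcal H_0}=1}\int f^2\,d\mu.$$

Suppose that $\lambda_i(\mu_{t_n})\to0$ along some sequence. By Lemma 2, all $\mu_t$ lie in $\{\mu:\mathrm{KL}(\mu|\pi)\le F_0\}$. This set is weakly compact (Dupuis & Ellis, 1997, Lemma 1.4.3). After passing to a subsequence, $\mu_{t_n}$ converges weakly to some $\mu$ in this set. Then $\mu$ has a density, so $\lambda_i(\mu)>0$.

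Let $E$ be a maximizing subspace for $\mu$, with orthonormal basis $f_1,\dots,f_i$. These functions are bounded and continuous. So the matrices $(\int f_af_b\,d\mu_{t_n})_{a,b}$ converge to $(\int f_af_b\,d\mu)_{a,b}$, and their least eigenvalues converge too. Hence $\liminf_n\lambda_i(\mu_{t_n})\ge\lambda_i(\mu)>0$, a contradiction. $\square$

### A.2 The step-size condition

FF print their bound in the form $C_\gamma=(\alpha-1)\alpha B^2(\cdots)$. Their proof invokes Salim et al. (2022, Theorem 3.2), which instead requires $\gamma_t\le(\alpha-1)/(\alpha B^2(\cdots))$. In the normalization of Assumption 2, the transport constant in that theorem is $C_{\rm LS}/2$. This gives the first entry of (9).

FF's proof also needs $1-\gamma_tB^2(\alpha^2+L)/2>0$ for all $t$; see their Eqs. (8) and (41). Since their step sizes tend to zero, this implies the second entry of (9) for some $\theta$.

Neither verdict on the published statement depends on this correction. Under 6U, the statement with the printed constant is vacuously true by Proposition 1(a). Under 6I, it is refuted by Theorem 3 with $\gamma_t=c(1+t)^{-2/3}$ and $c$ below both constants.

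### A.3 The gap in the original argument

In their Appendix C.1, FF choose an index $m$ such that the first $m$ eigenfunctions carry more than half of the squared norm of an approximation to $v_t$. After their Eq. (67), they argue that $m$ is bounded in $t$ because the tails of a convergent series tend to zero. The series changes with $t$, however, and its tails need not be uniformly small.

In the example of Theorem 3, the corresponding index for $v_t$ is in fact unbounded. If it were at most $m'$, then (4) would give (5) with $\epsilon=\frac12\inf_t\lambda_{m'}(\mu_t)>0$, which that theorem excludes.
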